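# A Short Proof of Nyarko's Convergence Theorem for Bayesian Agents with Contracting Best Responses

Claude

*Autonomous unpublished manuscript*

Nyarko (1997) proved that the actions of myopic Bayesian agents converge almost surely to a Nash equilibrium of the game with the true fundamentals. The theorem assumes finitely many classes of agents, compact action and parameter spaces, continuous utilities, unique best responses that form a contraction, mutually absolutely continuous priors, and eventual learning of a sufficient statistic for payoffs. I give a short proof at the same generality. Level-$k$ actions approximate the actual ones uniformly over dates, and a single lemma shows both that they converge and that the limit of play is an equilibrium. The proof puts no topology on beliefs and uses no fixed point theorem. *Journal of Economic Literature* Classification Numbers: C72, D83, D84.

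## 1. INTRODUCTION

An agent who must guess what others will do must also guess what they have learned, what they think she has learned, and so on. One might expect that a proof that play settles down has to follow all these layers of belief through time.

Nyarko [9] does follow them. He studies myopic Bayesian agents with continuous utilities on compact spaces, whose best responses are unique and form a contraction, and whose priors have the same null sets. He shows that their actions converge. If each agent eventually learns a sufficient statistic for her payoff, the limit is a Nash equilibrium for the true fundamentals. This is his main theorem [9, Proposition 8.1, with Corollary 7.2].

The original proof has four parts:

1. The space of types is projected onto a second space, of belief hierarchies over fundamentals alone.
2. The theorems of Banach and Berge show that actions are continuous functions on this second space.
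3. An induction through spaces of measures on measures shows that beliefs of every order converge weakly.
4. A separate limiting argument identifies the equilibrium.

This paper proves the same theorem by following actions only. Start from a constant action profile and take best responses $k$ times, using date $n$ information. By the contraction property, the result is close to actual play when $k$ is large, whatever the date. For fixed $k$ it converges as $n\to\infty$, because *best responses to a convergent sequence converge to the best response to its limit*. Hence actual play converges. The italicized fact, applied once more, says that the limit is a best response to itself.

The second type space, the continuity of decision rules and the weak convergence of beliefs all drop out. Beyond elementary measure theory, only Lévy's martingale theorem is quoted. The intermediate results of [9] on hierarchies are neither used nor reproved.

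Section 2 shows the argument in a linear example, and Section 3 gives the model. Sections 4–6 state the three steps, and Section 7 discusses the assumptions. Appendix A checks that the model of [9] is covered. Appendix B contains the proofs.

The ingredients are old, and the contribution lies in how they are combined. Convergence in the linear example is due to Townsend [11] and Feldman [4]. Nyarko's treatment of that example [9, Section 2], by a series of iterated average opinions, is the closest ancestor of the present proof. In effect I replace the partial sums of his series by iterated best responses, which need no linearity. Iterating best responses is the rationalizability argument of [1], [10] and [5], and the "levels" are those familiar from [8].

Weinstein and Yildiz [12] show that, under a related stability condition, the effect on equilibrium actions of beliefs above order $k$ decays exponentially. Step I is an estimate of that kind. Their result is static, so on its own it leaves the convergence of beliefs to be shown. The first half of Step II is Hunt's lemma, found in Blackwell and Dubins [2, Theorem 2] and also used in [9]. The second half is the usual argument for continuity of a unique maximizer. For related limit theorems see [6], on subsequences of Bayesian equilibria as information grows, and [7], on distributed stochastic algorithms. I know of no earlier proof of the general theorem other than that in [9].

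## 2. A MOTIVATING EXAMPLE

This section is an illustration and is not used later. Finitely many classes of small firms face the price $p_n=\alpha-\beta y_n+\varepsilon_n$. Here $y_n$ is average output, $\alpha$ is bounded and unknown, $|\beta|<1$ is known, and the shocks are i.i.d. with mean zero. The firms' priors have the same null sets, and each firm sees past prices. With quadratic costs, firm $i$ produces

$$y_{in}=E_{in}(\alpha-\beta y_n),\tag{2.1}$$

where $E_{in}$ is its date $n$ expectation. Suppose outputs are bounded in absolute value by $M$.

*Step I (Approximation).* Put $y^0_{in}=0$ and $y^{k+1}_{in}=E_{in}(\alpha-\beta y^k_n)$, where $y_n^k$ is the average of the $y_{in}^k$. Subtracting from (2.1) and using induction gives $|y_{in}-y^k_{in}|\le|\beta|^kM$ at every date.

*Step II (Preservation of convergence).* If bounded random variables $X_n$ converge almost surely to $X$, then $E_{in}X_n\to E_{i\infty}X$ almost surely. By induction on $k$, each sequence $\{y^k_{in}\}_n$ converges.

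*Step III (The limit).* The sequence $\{y_{in}\}_n$ is a uniform limit of convergent sequences, so it converges. Step II applied to (2.1) gives $y_{i\infty}=E_{i\infty}(\alpha-\beta y_\infty)$. The long-run average price reveals $\alpha-\beta y_\infty$, so the expectation may be removed. Therefore $y_{i\infty}=\alpha/(1+\beta)$, the Nash output.

## 3. THE FORMAL MODEL

### 3.1. *Terminology and Preliminaries*

The set $I$ of agents is finite, and the subscript $-i$ refers to the agents other than $i$. For a continuum of agents divided into finitely many identical classes, let $i$ index the classes and let $-i$ also include the other members of class $i$. No argument below is affected. Functions given as data of the model are measurable.

We quote one limit theorem [3, Section 4.6].

**Lévy's Theorem.** *If $X$ is a bounded random variable and the $\sigma$-algebras $\mathcal G_n$ increase and generate $\mathcal G_\infty$, then $E[X\mid\mathcal G_n]\to E[X\mid\mathcal G_\infty]$ almost surely.*

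### 3.2. *Actions and Utilities*

Nature has an attribute $\theta_0\in\Theta_0$ and agent $i$ has an attribute $\theta_i\in\Theta_i$. These spaces are compact metric. Agent $i$ chooses from a nonempty compact set $A_i\subset\mathbb R^K$, and her utility $u_i(\theta_0,\theta_i,a_i,a_{-i})$ is continuous. On $A=\prod_iA_i$ put $|a-a'|=\max_i|a_i-a_i'|$, and let $d$ be the diameter of $A$.

*Condition (U).* For each $i$, each $\theta_i$ and each probability on $\Theta_0\times A_{-i}$, expected utility has exactly one maximizer in $A_i$.

### 3.3. *Types and Decision Rules*

Agent $i$'s types form a measurable space $Q_i$. A type $q_i$ specifies her attribute $\theta_i$ and a probability $P_i(q_i)$ on $\Theta_0\times Q_{-i}$. Let $F$ be the set of profiles $f$ of measurable decision rules $f_i:Q_i\to A_i$, with distance $\|f-g\|=\max_i\sup_{q_i}|f_i(q_i)-g_i(q_i)|$. The best response to $f$ is

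$$(\Psi f)_i(q_i)=\operatorname*{Argmax}_{y\in A_i}\int u_i\big(\theta_0,\theta_i,y,f_{-i}(q_{-i})\big)\,dP_i(q_i).\tag{3.1}$$

*Condition (C).* $\Psi$ maps $F$ into $F$, and there is $\gamma\in[0,1)$ with $\|\Psi f-\Psi g\|\le\gamma\|f-g\|$ for all $f,g\in F$.

### 3.4. *Information and Beliefs*

The attributes $\theta=(\theta_0,\{\theta_i\}_{i\in I})$ are random variables on a complete separable metric space $\Omega$ with its Borel sets. Agent $i$ has a prior $\mu_i$ and an increasing sequence of sub-$\sigma$-algebras $\mathcal F_{in}$, $n\ge0$. Her attribute $\theta_i$ is $\mathcal F_{i0}$-measurable. Put $\mathcal F_{i\infty}=\bigvee_n\mathcal F_{in}$. For $n\le\infty$, fix a regular version $\mu_{in}^\omega$ of $\mu_i(\cdot\mid\mathcal F_{in})(\omega)$, and write $E_{in}$ for its expectation.

*Condition (GH).* The priors $\mu_i$ have the same null sets.

"Almost surely" (a.s.) refers to these null sets, and so equally to any measure $\mu^*$ equivalent to the priors. At each date $n=1,2,\dots$ the agents have a random profile of types $q_n=\{q_{in}\}_{i\in I}$, which describes their Bayesian updated beliefs.

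*Condition (BU).* The type $q_{in}$ has attribute $\theta_i$. For almost every $\omega$, $P_i(q_{in}(\omega))$ is the distribution of $(\theta_0,q_{-in})$ under $\mu_{in}^\omega$.

### 3.5. *Maximizing Behavior*

A *random profile* is a measurable map $x:\Omega\to A$. For $n\le\infty$, agent $i$'s expected utility from playing $y$ against $x$ is

$$V_{in}(y;x)(\omega)=\int u_i\big(\theta_0(\omega'),\theta_i(\omega),y,x_{-i}(\omega')\big)\,\mu_{in}^\omega(d\omega').\tag{3.2}$$

This is continuous in $y$. Since she knows $\theta_i$, it is a version of $E_{in}u_i(\theta_0,\theta_i,y,x_{-i})$. Let $(B_nx)_i$ be its maximizer, which is unique by (U).

Then $B_nx$ is again a random profile. Indeed, $(B_nx)_i$ lies in a given nonempty closed set exactly when the suprema of (3.2) over that set and over $A_i$ agree, and both suprema can be taken over countable dense subsets. Also, by (GH), changing $x$ on a null set changes $B_nx$ only on a null set.

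*Condition (MB).* There is $f^*\in F$ such that, at every finite date, the actions are $a_n=f^*(q_n)$ and satisfy $a_n=B_na_n$ a.s.

## 4. STEP I: PLAY IS CLOSE TO LEVEL-$k$ PLAY

Fix any $c\in A$ and regard it as a constant random profile. We call the $k$-fold iterate $B_n^kc$ the *level-$k$ play* at date $n$. It is only a device for comparison: every level uses the information $\mathcal F_{in}$ that agents have under actual play.

**PROPOSITION 4.1.** *Under (U), (C), (GH), (BU) and (MB), for all finite $n$ and $k$,*

$$|a_n-B_n^kc|\le\gamma^kd\quad\text{a.s.}$$

Types play no further part after this proposition.

## 5. STEP II: BEST RESPONSES PRESERVE CONVERGENCE

In the next statement both the agents' information and the profile they respond to change with $n$. No contraction is needed.

**LEMMA 5.1.** *Assume (U) and (GH). If random profiles $x_n$ converge a.s. to a random profile $x_\infty$, then $B_nx_n\to B_\infty x_\infty$ a.s.*

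## 6. STEP III: PLAY CONVERGES TO AN EQUILIBRIUM

A profile $a\in A$ is a *Nash equilibrium for $\theta$* if each $a_i$ maximizes $u_i(\theta_0,\theta_i,\cdot,a_{-i})$ on $A_i$. Steps I and II yield a limit that is an equilibrium given the agents' limiting information. Nyarko's sufficient statistic condition turns it into an equilibrium for the true attributes.

**THEOREM 6.1** (Nyarko). *In the model of Section 3, assume (U), (C), (GH), (BU) and (MB).*

(a) *The actions $a_n$ converge a.s. to a random profile $a_\infty$, and $a_\infty=B_\infty a_\infty$ a.s.*

(b) *Suppose in addition that, for each $i$, there are measurable functions $U_i$ and $H_i$, the latter with values in some $\mathbb R^m$, such that*

$$u_i(\theta_0,\theta_i,a_i,a_{-i})=U_i\big(\theta_i,a_i,H_i(\theta_0,a_{-i})\big),$$

*and that $H_i(\theta_0,a_{-i\infty})$ is $\mathcal F_{i\infty}$-measurable up to a null set. Then $a_\infty(\omega)$ is a Nash equilibrium for $\theta(\omega)$ for almost every $\omega$.*

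## 7. WHAT DO THE KEY ASSUMPTIONS DO?

### 7.1. *Contraction and Absolute Continuity*

The inequality in (C) is used once, to make $\|\Psi^kf^*-\Psi^kc\|$ tend to zero. The same proof therefore works if only some iterate of $\Psi$ is a contraction. Condition (GH) serves only to make a set that is null for one agent null for all. Neither condition can simply be dropped [9, Section 9].

### 7.2. *The Martingale Theorem*

Take one agent, with $\Theta_0=A_1=[0,1]$ and utility $-(y-\theta_0)^2$. Theorem 6.1(a) then says that $E_{1n}\theta_0\to E_{1\infty}\theta_0$ a.s. So on $\Omega$, the one limit theorem that we quote is the single-agent case of the theorem that we prove.

## 8. APPENDIX A: THE MODEL OF [9] IS COVERED

Section and equation numbers in this appendix refer to [9]. Take $Q_i$ to be the Savage–Bayesian type space of Section 4.2, of which the dated spaces $Q_{in}$ are copies, and take $P_i$ to be its belief map.

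- Condition (U) is assumption (4.4). That assumption concerns all types, and every probability on $\Theta_0\times A_{-i}$ is the marginal belief of some type: let the agent be certain of fixed attributes and hierarchies for the others.
- Condition (C) is (5.2), with $\gamma=\max_i\gamma_i$.
- Condition (GH) is the condition of that name in Section 6.
- Condition (BU) spells out that the type $q_{in}(\omega)$ of Section 6 describes the agent's posterior beliefs at $\omega$.
- Condition (MB) follows from (BU) and the equation $f^*=\Psi f^*$ of Section 4.3, which expresses common knowledge of maximizing behavior. We need that equation only at the realized types.

Parts (a) and (b) of our theorem therefore contain Corollary 7.2 and Proposition 8.1 of [9], respectively. The continuity and boundedness of $H_i$ assumed there are not needed.

## 9. APPENDIX B: THE PROOFS

*Proof of Proposition 4.1.* Let $f\in F$. By (BU), the function of $y$ maximized in (3.1) at the type $q_{in}$ is a.s. the function $V_{in}(\cdot\,;f(q_n))$. Thus $B_n[f(q_n)]=(\Psi f)(q_n)$ a.s., and by iteration

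$$B_n^k[f(q_n)]=(\Psi^kf)(q_n)\quad\text{a.s.}$$

Apply this to $f^*$ and to the constant rule $c$. Since $a_n=B_n^ka_n$ a.s. by (MB), condition (C) gives

$$|a_n-B_n^kc|=\big|(\Psi^kf^*)(q_n)-(\Psi^kc)(q_n)\big|\le\gamma^kd\quad\text{a.s.}\qquad∎$$

*Proof of Lemma 5.1.* Fix $i$. By (GH) we may work under $\mu_i$. For $n\le\infty$ write $V_n(y)=V_{in}(y;x_n)$.

Fix $y\in A_i$, and put

$$X_n=u_i(\theta_0,\theta_i,y,x_{-in}),\qquad D_m=\sup_{n\ge m}|X_n-X_\infty|.$$

The $D_m$ are bounded and decrease to zero a.s., because $u_i$ is bounded and continuous. For $n\ge m$,

$$|V_n(y)-V_\infty(y)|\le E_{in}D_m+|E_{in}X_\infty-E_{i\infty}X_\infty|\quad\text{a.s.}$$

By Lévy's theorem the right side tends a.s. to $E_{i\infty}D_m$ as $n\to\infty$. This in turn decreases a.s. to zero as $m\to\infty$. Hence $V_n(y)\to V_\infty(y)$ a.s.

Fix a sample path on which this convergence holds for every $y$ in a countable dense subset of $A_i$. Almost every path qualifies. By (3.2), all the $V_n$ share the modulus of continuity of $u_i$, so $V_n\to V_\infty$ uniformly on the compact set $A_i$. Every cluster point of the maximizers of $V_n$ therefore maximizes $V_\infty$, and by (U) it equals $(B_\infty x_\infty)_i$. Since $A_i$ is compact, the maximizers converge to that point. ∎

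*Proof of Theorem 6.1.* (a) Start from the constant sequence $c$ and apply Lemma 5.1 $k$ times. This shows that $B_n^kc$ converges a.s. as $n\to\infty$. By Proposition 4.1, outside a single null set,

$$\limsup_{m,n\to\infty}|a_m-a_n|\le2\gamma^kd\qquad\text{for every }k.$$

So $a_n$ is a.s. Cauchy. Let $a_\infty$ be its limit, set equal to $c$ where there is none. Passing to the limit in $a_n=B_na_n$ by Lemma 5.1 gives $a_\infty=B_\infty a_\infty$ a.s.

(b) For each $y\in A_i$, the variable $u_i(\theta_0,\theta_i,y,a_{-i\infty})=U_i(\theta_i,y,H_i(\theta_0,a_{-i\infty}))$ is $\mathcal F_{i\infty}$-measurable up to a null set. Hence

$$V_{i\infty}(y;a_\infty)=u_i(\theta_0,\theta_i,y,a_{-i\infty})\quad\text{a.s.}$$

Both sides are continuous in $y$, so a.s. they agree for all $y$ at once. By (a), $a_{i\infty}$ maximizes the left side, and so it maximizes the right side. ∎

## REFERENCES

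1. B. D. Bernheim, Rationalizable strategic behavior, *Econometrica* **52** (1984), 1007–1028.
2. D. Blackwell and L. Dubins, Merging of opinions with increasing information, *Ann. Math. Statist.* **33** (1962), 882–886.
3. R. Durrett, "Probability: Theory and Examples," 5th ed., Cambridge Univ. Press, Cambridge, 2019.
4. M. Feldman, An example of convergence to rational expectations with heterogeneous beliefs, *Int. Econ. Rev.* **28** (1987), 635–650.
5. R. Guesnerie, An exploration of the eductive justifications of the rational-expectations hypothesis, *Amer. Econ. Rev.* **82** (1992), 1254–1278.
6. L. C. Koutsougeras and N. C. Yannelis, Convergence and approximation results for non-cooperative Bayesian games: Learning theorems, *Econ. Theory* **4** (1994), 843–857.
7. S. Li and T. Başar, Asymptotic agreement and convergence of asynchronous stochastic algorithms, *IEEE Trans. Automat. Control* **32** (1987), 612–618.
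8. R. Nagel, Unraveling in guessing games: An experimental study, *Amer. Econ. Rev.* **85** (1995), 1313–1326.
9. Y. Nyarko, Convergence in economic models with Bayesian hierarchies of beliefs, *J. Econ. Theory* **74** (1997), 266–296.
10. D. Pearce, Rationalizable strategic behavior and the problem of perfection, *Econometrica* **52** (1984), 1029–1050.
11. R. Townsend, Market anticipations, rational expectations, and Bayesian analysis, *Int. Econ. Rev.* **19** (1978), 481–494.
12. J. Weinstein and M. Yildiz, Impact of higher-order uncertainty, *Games Econ. Behav.* **60** (2007), 200–212.
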